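\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\eps{\varepsilon}
\def\bX{\mathbf X}
\def\tr{\operatorname{tr}}
\def\sd{\operatorname{sd}}
\def\Var{\operatorname{Var}}
\def\KL{\operatorname{KL}}

\title{Asymptotic completeness of random integration tests for high-dimensional heteroscedastic linear hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\ \ A random integration test rejects a linear hypothesis when one quadratic function of the mean contrast is large. We prove that, if its weight may be signed and may depend on the residuals, no other kind of test is needed against normally distributed alternatives. For normal samples, any translation invariant test that leaves $r$ degrees of freedom per group unused is matched by a random integration test, in both size and average power, up to $Cr^{-c}$. The constants are absolute, and the comparison holds in every dimension and at every choice of the covariance matrices. The result follows from a Neyman--Pearson lemma for two unknown normal distributions: any rule for telling them apart can be made quadratic, with loss $\eps$, from a number of draws that is polynomial in $1/\eps$ and free of the dimension. Examples show that the spare degrees of freedom, the negative weights and the normality of the alternatives are all needed.

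\section{Introduction}

Mean vectors are often compared in data, such as gene expression profiles, whose dimension $p$ exceeds the sample size. The covariance matrices then cannot in general be estimated consistently, and Hotelling's statistic is unavailable. Most of its replacements are quadratic forms in the sample means, which differ in the weight matrix that they use. It is natural to ask how much power is lost by looking only at such forms.

Let $y_{i1},\ldots,y_{in_i}$, $i\in\{1,\ldots,k\}$, be independent $p$-dimensional samples with means $\mu_i$ and covariance matrices $\Sigma_i$. The $k$-sample problem is
\begin{equation}\label{H1}
H_0:\mu_1=\cdots=\mu_k\qquad\text{vs.}\qquad H_1:\text{not }H_0.
\end{equation}
For $k=2$, Bai and Saranadasa (1996) and Chen and Qin (2010) used the identity weight, and Srivastava and Du (2008) used a diagonal one. Cai et al.\ (2014) used a maximum, which is not quadratic. Robinson and Latimer (2025) found the best spectral shrinkage weight against a normal prior on the signal when the ratio of dimension to sample size has a limit in $(0,1)$. In a spiked model, Wang (2027) found the maximin power of nonnegative quadratic forms, and showed that negative weights can recover the power available with known covariances.

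Problem (\ref{H1}) is a case of the general linear hypothesis testing (GLHT) problem
\begin{equation}\label{H2}
H_0:\tilde GM=0\qquad\text{vs.}\qquad H_1:\tilde GM\ne0,
\end{equation}
where $M=(\mu_1,\ldots,\mu_k)^\top$ and $\tilde G$ is a known $q\times k$ matrix of rank $q$. Li et al.\ (2020) selected a weight from a family of shrinkage rules under a common covariance matrix. For unequal covariance matrices, Zhang et al.\ (2022) studied an $L^2$-norm test. Cao et al.\ (2024) weighted it by the random integration method of Jiang et al.\ (2024), and left the choice of the weight as an open problem.

The optimality results just cited either compare quadratic forms with one another or concern models in which the power for known covariances is attainable. The classical theory does not close the gap. With known covariances, the Neyman--Pearson test against a normal prior is quadratic. With unknown covariances, the Bayes tests are ratios of normal mixtures, and we show that they can be far better than every quadratic test.

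Our main result is that a few spare observations remove this advantage, however large the dimension. Every test is then nearly matched by a random integration test, at all covariance matrices simultaneously. Against normal priors, the problem of choosing the weight is therefore the whole testing problem. To our knowledge, no earlier result makes this comparison without conditions on the dimension or the covariance matrices.

The proof borrows the boosting argument of Trevisan et al.\ (2009). Marcussen et al.\ (2025) also study tests through a model that they cannot distinguish from the truth, and Diakonikolas et al.\ (2021) use gradients to extract a halfspace from a polynomial under a known normal law. The new point is that a quadratic polynomial can be extracted from an arbitrary test, with no dependence on the dimension, when both normal laws are unknown.

Section 2 describes the tests and states the results. Section 3 gives three examples that mark their limits, and Section 4 concludes. All proofs are in the Appendix.

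\section{Test procedure and main results}

\subsection{Test procedure}

Let $D=\operatorname{diag}(1/n_1,\ldots,1/n_k)$, $(\tilde GD\tilde G^\top)^{-1/2}\tilde G=(g_1,\ldots,g_k)$ and $d=qp$. For normal samples with positive definite $\Sigma_i$,
\begin{equation}
Z=\sum_{i}g_i\otimes\bar y_i\sim N(\theta,\Omega),\qquad
\theta=\sum_ig_i\otimes\mu_i,\qquad \Omega=\sum_i n_i^{-1}g_ig_i^\top\otimes\Sigma_i .
\end{equation}
Here $\Omega$ is positive definite, and (\ref{H2}) is the hypothesis $\theta=0$. The statistic of Cao et al.\ (2024) is the integral of $|(I_q\otimes\delta^\top)Z|^2$ against a fixed product density on $\R^p$. We consider more generally
\begin{equation}\label{RI}
\int(\delta_0+\delta^\top Z)^2\,\nu(d\delta_0,d\delta),
\end{equation}
where the weight $\nu$ is a signed measure on $\R^{1+d}$. The functions (\ref{RI}) form the space $\mathcal P$ of polynomials of degree at most two.

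A \emph{random integration test} rejects when $h(Z)>0$, where $h\in\mathcal P$ depends only on the residuals $y_{ij}-\bar y_i$ and on auxiliary randomization. The critical value is absorbed into $h$. We call $h$, and the test, \emph{even} if $h(z)=z^\top Wz-c$.

Let $r<\min_i n_i$. Orthonormal contrasts in group $i$ give independent $N(0,\Sigma_i)$ vectors $e_{i1},\ldots,e_{i,n_i-1}$. Choose them so that the first $r$ involve only the last $r+1$ observations. As in Scheff\'e (1943) and Bennett (1951), put
\begin{equation}\label{X}
X_j=\sum_i n_i^{-1/2}g_i\otimes e_{ij},\qquad \bX=(X_1,\ldots,X_r),
\end{equation}
and let $S$ collect the $e_{ij}$ with $j>r$. Then $Z,S,X_1,\ldots,X_r$ are independent, and $X_j\sim N(0,\Omega)$ under both hypotheses.

The basic operation turns a statistic $f(Z)$ into the weight matrix
\begin{equation}\label{W}
\widehat W=\frac12\int\nabla^2f(\bX u)\,du,
\end{equation}
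where $du$ is the uniform probability measure on the unit sphere of $\R^r$.

\begin{theorem}\label{t1}
Let the samples be normal and $r\ge6$. Let $f:\R^d\to\R$ have continuous, polynomially bounded second derivatives. Then, for all $d$ and $\Omega$,
\[
\nabla_\theta^2E_\theta(Z^\top\widehat WZ)\big|_{\theta=0}=\nabla^2_\theta E_\theta f(Z)\big|_{\theta=0},\qquad
E\Var_0(Z^\top\widehat WZ\mid\bX)\le\Var_0 f(Z).
\]
\end{theorem}

\begin{remark}
Six degrees of freedom give a quadratic form with the same local curvature as $f$ in every direction, and on average no larger null variance. If $f$ also depends on $S$, the theorem applies given $S$. The inequality fails for $r\le5$: with $d=\Omega=1$ and $f(z)=z^4-6z^2$, its two sides are $144/r$ and $24$.
\end{remark}

\subsection{Main results}

Theorem \ref{t1} compares two moments near the null hypothesis. We now compare error probabilities. Write $Pf=\int f\,dP$, and let $c,C$ denote positive absolute constants. A \emph{procedure} is a randomized rule that receives independent draws from some distributions and is told nothing else about them.

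\begin{theorem}\label{t2}
For every $d$, every $\eps\in(0,1/2)$ and every measurable $\phi:\R^d\to[0,1]$, there is a procedure with the following property. Given at most $\eps^{-C}$ draws from each of any two nonsingular normal distributions $P$ and $Q$ on $\R^d$, it returns $h\in\mathcal P$ such that, with probability at least $1-\eps$,
\begin{equation}
P(h>0)\le P\phi+\eps,\qquad Q(h>0)\ge Q\phi-\eps .
\end{equation}
If $P$ and $Q$ are known to have mean zero, $h$ can be taken even.
\end{theorem}

\begin{remark}
For known $P$ and $Q$, the Neyman--Pearson lemma gives this with $\eps=0$. Here both means and both covariance matrices are unknown and unrestricted, and the draws are far too few to estimate them. The theorem also applies to classification. Any classifier for two normal classes, however it was trained, is nearly matched on each class by a quadratic discriminant rule that uses a dimension-free number of further observations.
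\end{remark}

For the GLHT problem we impose three conditions, of which the last two concern a given test $\phi$.
\begin{enumerate}
\item[(C1)] The samples are normal, and each matrix in $\Sigma=(\Sigma_1,\ldots,\Sigma_k)$ is positive definite.
\item[(C2)] The test is unchanged when the $k$ groups are translated by vectors that satisfy $H_0$.
\item[(C3)] The test uses the last $r+1$ observations of each group only through their average, where $r\geq1$.
\end{enumerate}

\begin{remark}
Conditions C2 and C3 say that $\phi$ is a function of $(Z,S)$. By the Hunt--Stein theorem (Lehmann and Romano, 2005, Section 8.5), C2 costs nothing when size and power are judged at the least favourable value of the untested part of the means. Every test satisfies C3 if $r+1$ observations, which it ignores, are added to each group.
\end{remark}

For a distribution $w$ of alternatives $\theta$, define the size and the average power by
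\[
\alpha_\phi(\Sigma)=E_{0,\Sigma}\phi,\qquad \beta_\phi(\Sigma,w)=\int E_{\theta,\Sigma}\phi\;w(d\theta).
\]
We take $w=N(a,V)$, with any vector $a$ and any positive semidefinite $V$. This covers dense signals, signals of mostly one sign, dependent components and single alternatives.

\begin{theorem}\label{t3}
Under Conditions C1--C3, for every $w=N(a,V)$ there is a random integration test $\psi$ such that, for all $\Sigma$ simultaneously,
\begin{equation}
\alpha_\psi(\Sigma)\le\alpha_\phi(\Sigma)+Cr^{-c},\qquad
\beta_\psi(\Sigma,w)\ge\beta_\phi(\Sigma,w)-Cr^{-c}.
\end{equation}
If $a=0$, then $\psi$ can be taken even.
\end{theorem}

\begin{remark}
The constants do not depend on $p,k,q,n_i,\Sigma,w$ or $\phi$. Letting $r\to\infty$ arbitrarily slowly shows that random integration tests are asymptotically essentially complete for the average power criterion. The comparison is pointwise in $\Sigma$. Thus whatever $\phi$ gains from sparsity, factors or other covariance structure is also gained by $\psi$.

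Exact level can be kept. Suppose that $\phi$ has level $\alpha$ on some class of $\Sigma$, and put $\eps=Cr^{-c}$. Use $\psi$ with probability $\alpha/(\alpha+\eps)$ and accept otherwise. This random integration test has level $\alpha$ on the same class and loses at most $\eps+\eps/\alpha$ in power.
\end{remark}

\subsection{Power of the proposed test}

The test in Theorem \ref{t3} is tuned to one $w$. A bounded number of random integration tests reproduces the power of $\phi$ against all local normal alternatives at once.

\begin{theorem}\label{t4}
For all $K,\eps>0$ there is an integer $N=N(K,\eps)$ with the following property. Under Conditions C1--C3 with $r\ge N$, there is a test $\psi$ that depends on $Z$ only through the decisions of at most $N$ random integration tests, and satisfies
\[
|\beta_\psi(\Sigma,w)-\beta_\phi(\Sigma,w)|\le\eps
\]
for all $\Sigma$ and all $w=N(a,V)$ with $a^\top\Omega^{-1}a+\tr\{(\Omega^{-1}V)^2\}\le K$.
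\end{theorem}

\begin{remark}
The choice $V=0$ gives the ordinary power function, and $a=0$, $V=0$ gives the size. The alternatives form a family of dimension $d(d+3)/2$, but $N$ does not depend on $d$.
\end{remark}

\section{Three examples}

None of three features of Theorem \ref{t3} can be removed. Given a class of covariance matrices, a distribution $w$ and $\eps>0$, call a test \emph{accurate} if its size is at most $\eps$ and its average power is at least $1-\eps$ throughout the class. Call it \emph{powerless} if its average power exceeds its size by at most $\eps$ at some member of the class.

\begin{theorem}\label{t5}
Fix $q=1$, the sample sizes and $\eps>0$. Each of the following holds for some $p$, some class of common positive definite covariance matrices and some $w$.
\begin{enumerate}
\item[(1)] The distribution $w$ is centred normal and a test that uses all the residuals is accurate, but every random integration test is powerless.
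\item[(2)] The distribution $w$ is centred normal and a fixed even quadratic test is accurate, but every even random integration test with $W\succeq0$ is powerless.
\item[(3)] The distribution $w$ is not normal and a test that uses no residuals is accurate, but every random integration test is powerless.
\end{enumerate}
\end{theorem}

\begin{remark}
By part (1), the loss in Theorem \ref{t3} can be total when no degree of freedom is spared. That nonnegative weights can lose power is due to Wang (2027). Part (2) is a short example of the same effect for average power.
\end{remark}

\section{Concluding remarks}

Against normally distributed alternatives, the search for a high-dimensional mean test can be confined to the choice of one signed, data-dependent weight. An upper bound on the power of such tests is, up to $Cr^{-c}$, an upper bound for all tests with $r+1$ fewer observations per group.

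The results are structural. The exponent in Theorem \ref{t2} is very large, the construction is not computationally efficient, and it does not give a best weight in closed form. We therefore report no numerical study. The true order of the loss in $r$ is open. We have also assumed normal samples, whereas Cao et al.\ (2024) allow a general factor model. It would be useful to know what replaces quadratic forms in that model.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Write $|b|_\Omega^2=b^\top\Omega b$ and, for symmetric $A$, $\|A\|_\Omega^2=\tr(A\Omega A\Omega)$. If $\Omega\preceq s\Omega'$, then $\|A\|_\Omega\le s\|A\|_{\Omega'}$. Scaled differences of draws from $N(m,\Omega)$ are draws from $N(0,\Omega)$.

We use standard facts on normal distributions (Janson, 1997). Let $f=\sum_jf_j$ be the Hermite decomposition in $L^2(P)$, where $P=N(m,\Omega)$. Differentiation lowers the degree by one, and
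\[
P|\nabla f_j|^2_\Omega=j\|f_j\|_2^2,\qquad P\|\nabla^2f_j\|_\Omega^2=j(j-1)\|f_j\|_2^2 .
\]
Jointly normal $X,X'\sim P$ are \emph{$\rho$-correlated} if their cross-covariance is $\rho\Omega$. In that case $Ef(X)f(X')=\sum_j\rho^j\|f_j\|_2^2$. Hypercontractivity gives $Ef(X)f(X')\le\|f\|^2_{1+|\rho|}$, and also $\|h\|_4\le3\|h\|_2$ for $h\in\mathcal P$.

\subsection*{Proof of Theorem \ref{t1}}

Put $\mathcal Rf(\bX)=\int f(\bX u)\,du$. For unit vectors $u,u'$, the vectors $\bX u$ and $\bX u'$ have law $N(0,\Omega)$ and are $\rho$-correlated with $\rho=u^\top u'$. Hence
\begin{equation}\label{R}
E(\mathcal Rf)^2=\sum_j\varrho_j\|f_j\|_2^2,\qquad \varrho_j=\iint(u^\top u')^j\,du\,du'.
\end{equation}
Here $\varrho_0=1$, the odd moments vanish, and $\varrho_{j+2}=\varrho_j(j+1)/(j+r)$. Let $c_j=(j+1)(j+2)\varrho_j$. For even $j$ and $r\ge6$,
\[
\frac{c_{j+2}}{c_j}=\frac{(j+3)(j+4)}{(j+2)(j+r)}\le1 .
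\]
So $c_j\le c_0=2$ for all $j$. Applying (\ref{R}) to the entries of the standardized gradient and Hessian gives
\begin{equation}\label{Sob}
E|\mathcal R\nabla f|_\Omega^2\le\Var f,\qquad E\|\mathcal R\nabla^2f\|^2_\Omega\le2\Var f .
\end{equation}
Since $\Var_0(Z^\top\widehat WZ\mid\bX)=2\|\widehat W\|_\Omega^2$, the variance bound follows. Both Hessians in the theorem equal $2E\widehat W=E_0\nabla^2f(Z)$. \hfill$\square$

\subsection*{Proof of Theorem \ref{t2}}

We build a normal model for $Q$ whose likelihood ratio to $P$ is a known function up to a constant factor. If its Neyman--Pearson test is worse than $\phi$, the two tests expose an error in the model. Lemma \ref{weak} turns that error into a quadratic correction, Lemma \ref{sample} supplies draws from the model, and Lemma \ref{stop} limits the number of corrections.

\begin{lemma}\label{weak}
Let $f:\R^d\to[0,1]$ be measurable and $\eps\in(0,1/2)$. There is a procedure that uses at most $C/\eps$ draws from nonsingular laws $R_i=N(m_i,\Omega_i)$, $i=0,1$, with the following property. If $R_1f-R_0f\ge\eps$, then with probability at least $\kappa=c\eps^C$ it returns $h\in\mathcal P$ with
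\[
\sd_{R_0}(h)\le1,\qquad R_1h-R_0h\ge\kappa .
\]
If both means are known to be zero, $h$ can be taken even.
\end{lemma}

\noindent\emph{Proof.} Put $v=m_1-m_0$, $\Delta=\Omega_1-\Omega_0$, $\Gamma=\Omega_0+\Omega_1$ and $\Omega_t=\Omega_0+t\Delta$. Call a quantity \emph{substantial} if it is at least $c\eps^C$. There is a bounded number of cases below. The procedure guesses the case, and any sign it needs, at random, which costs a constant factor in probability. The function $f$ will become random. Later draws are independent of it, and expectations include it.

If $EY\ge\eps$, $EY^2\le K^2$, $Y'\ge0$ and $EY'\le K$, then
\begin{equation}\label{PZ}
\Pr\{Y>\eps Y'/(2K)\}\ge\eps^2/(4K^2).
\end{equation}
Indeed, $\eps/2\le E\{Y-\eps Y'/(2K)\}\le E[Y1\{Y>\eps Y'/(2K)\}]$, and the Cauchy--Schwarz inequality applies.

\emph{Step 1: smoothing.} The functions $f^{(n)}=f*N(0,I/n)$ have bounded derivatives and tend to $f$ almost everywhere. Let $n(x)$ be the least index from which on $|f^{(n)}(x)-f(x)|\le\eps/8$. Take $\lceil8/\eps\rceil$ draws from each law, and let $n$ be the largest value of $n(\cdot)$ among them. By exchangeability, a new draw $X$ from either law has $n(X)>n$ with probability at most $\eps/8$. So $E|f^{(n)}(X)-f(X)|\le\eps/4$. Replacing $f$ by $f^{(n)}$, we may assume that $f$ is smooth and $E(R_1f-R_0f)\ge\eps/2$.

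\emph{Step 2: separating mean and covariance.} The expectation of $f$ rises by at least $\eps/6$ along one arrow of
\[
N(m_0,\Omega_0)\to N(m_0,\Gamma/2)\to N(m_1,\Gamma/2)\to N(m_1,\Omega_1).
\]
Step 3 treats the middle arrow, which does not arise when the means are zero. For the first or last arrow, let $z$ be the average of two draws from $R_0$ or $R_1$, respectively, and replace $f$ by $f(z+\cdot/\sqrt2)$. Let $F(t)$ be the expectation of the new $f$ under $N(0,\Omega_t)$. Then $F$ is continuous and $F(1)-F(0)\ge\eps/6$.

Put $\eps_1=\eps/18$ and $t_0=c\eps_1^4$, with $c$ small. Then $F$ rises by at least $\eps_1$ over one of $[0,t_0]$, $[t_0,1-t_0]$ and $[1-t_0,1]$. In each case, Steps 4 and 5 produce with substantial probability a symmetric $A$ such that
\begin{equation}\label{goal}
|\tr(A\Delta)|>\gamma\|A\|_\Gamma,\qquad\text{with $\gamma\le1$ substantial.}
\end{equation}

\emph{Step 3: the mean.} We can draw $Z_i\sim N(m_i,\Gamma/4)$ by averaging four draws from $R_i$ and adding a draw from $N(0,\Omega_{1-i}/4)$. Draw $\xi$ and the six columns of $\bX$ from $N(0,\Gamma/4)$, and put
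\[
g(x)=\int f(x+\bX u)\,du,\qquad Z_t=(1-t)Z_0+tZ_1+\sqrt{2t(1-t)}\,\xi .
\]
The derivative $\dot Z_t$ is independent of $Z_t$, with mean $v$ and covariance $\Gamma/\{8t(1-t)\}$. By (\ref{Sob}), $E|\nabla g(x)|_\Gamma^2\le1$ for every $x$. So $b=\int_0^1\nabla g(Z_t)\,dt$ satisfies $E|b|_\Gamma\le1$ and
\[
b^\top v=g(Z_1)-g(Z_0)-\int_0^1\nabla g(Z_t)^\top(\dot Z_t-v)\,dt .
\]
The last integral has mean zero and $L^2$ norm at most $\pi/\sqrt8$. Thus $Eb^\top v\ge\eps/6$ and $E(b^\top v)^2\le9$. By (\ref{PZ}), with substantial probability $h(x)=b^\top x$ satisfies $R_1h-R_0h>c\eps\sd_{R_0}(h)$.

\emph{Step 4: an interior interval.} Suppose $F(s_1)-F(s_0)\ge\eps_1/8$, where $t_0\le s_0<s_1\le1-t_0$. Let $\bX$ and $\mathbf Y$ have six columns each, drawn from $N(0,\Omega_0)$ and $N(0,\Omega_1)$. Put
\[
\mathbf Z_t=\sqrt{1-t}\,\bX+\sqrt t\,\mathbf Y,\qquad A=\frac12\int_{s_0}^{s_1}\mathcal R\nabla^2f(\mathbf Z_t)\,dt .
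\]
As $\Gamma\preceq\Omega_t/t_0$, (\ref{Sob}) gives $E\|A\|_\Gamma\le1/t_0$. For one pair $(x,y)$ of columns, let $z=\sqrt{1-t}\,x+\sqrt t\,y$ and
\[
e_t(x,y)=\nabla f(z)^\top\dot z-\tfrac12\tr\{\nabla^2f(z)\Delta\}.
\]
Differentiating $\mathcal Rf(\mathbf Z_t)$ in $t$ yields
\begin{equation}\label{tele}
\tr(A\Delta)=\mathcal Rf(\mathbf Z_{s_1})-\mathcal Rf(\mathbf Z_{s_0})-\int_{s_0}^{s_1}\!\!\int e_t(\bX u,\mathbf Yu)\,du\,dt .
\end{equation}

Write $z=B\zeta$ with $\zeta$ standard normal in $\R^{2d}$. Then $B\dot B^\top=\Delta/2$ and $\dot B\dot B^\top\preceq\Omega_t/(4t_0^2)$. So $e_t=\zeta^\top U-\operatorname{div}U$ for the vector field $U(\zeta)=\dot B^\top\nabla f(B\zeta)$. Gaussian integration by parts gives
\[
E(\zeta^\top U-\operatorname{div}U)^2\le E|U|^2+E\|\nabla U\|_F^2 .
\]
For a field of Hermite degree $j-1$, the right side is $jE|U|^2$, and $\zeta^\top U-\operatorname{div}U$ has degree $j$. Hence the component of $e_t$ of degree $j$ has norm at most $j\|f_j\|_2/(2t_0)$, where $f$ is decomposed under $N(0,\Omega_t)$.

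Now apply (\ref{R}) in $\R^{2d}$, with $j^2\varrho_j\le2$. The inner integral in (\ref{tele}) has mean zero and $L^2$ norm at most $1/t_0$. Therefore $\tr(A\Delta)$ has mean at least $\eps_1/8$ and $L^2$ norm at most $2/t_0$, and (\ref{PZ}) gives (\ref{goal}).

\emph{Step 5: an end interval.} By symmetry, suppose $|F(t_0)-F(0)|\ge\eps_1$. This change may be spread over arbitrarily many scales of $t$, so Step 4 does not apply directly. Let $t_j=2^{-j}t_0$, let $\bX$ have six columns from $N(0,\Omega_0)$, and put
\[
g_j(x)=\int f\big(\sqrt{1-2t_j}\,\bX u+\sqrt{2t_j}\,x\big)\,du .
\]
Draw $y\sim N(0,\Omega_{1/2})$ and $\xi\sim N(0,\Omega_0)$, and let $y'=(y+\xi)/\sqrt2\sim N(0,\Omega_{1/4})$. Then $Eg_j(y)=F(t_j)$, and we claim that
\begin{equation}\label{scales}
E|\nabla g_j(x)|^2_{\Omega_0}\le t_j\ \text{ for all }x,\qquad E\{g_j(y')-g_{j+1}(y)\}^2\le Ct_j .
\end{equation}
The first bound follows from (\ref{Sob}). For the second, condition on $f$ and $y$. Put $\tilde f(x)=f(\sqrt{1-t_j}\,x+\sqrt{t_j}\,y)$ and $s=t_j/(1-t_j)$. The two terms are the averages over $u$ of $\tilde f(\sqrt{1-s}\,\bX u+\sqrt s\,\xi)$ and $\tilde f(\bX u)$. With $\rho=u^\top u'$, their mean squared difference is
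\[
\sum_l\|\tilde f_l\|_2^2\;E\big[\{(1-s)\rho+s\}^l-2(\sqrt{1-s}\,\rho)^l+\rho^l\big].
\]
The three bases differ by at most $Cs$ and have modulus at most $(1+|\rho|)/2$. Since $lx^{l-1}\le1/(1-x)$ on $[0,1)$, the bracket is at most $Cs/(1-|\rho|)$. This is integrable, because $\rho$ has density proportional to $(1-\rho^2)^{3/2}$. The claim follows.

Let $\mathcal E$ be the event that $|g_j(y)-g_j(y')|>2t_j^{1/4}$ for some $j$. Telescoping $g_0(y)-g_j(y)$ outside $\mathcal E$ and using (\ref{scales}) gives
\[
|F(t_0)-F(t_j)|\le\Pr(\mathcal E)+Ct_0^{1/4}\quad\text{for all }j.
\]
Hence $\Pr(\mathcal E)\ge\eps_1/2$. Draw an independent copy $(\tilde y,\tilde y')$ of $(y,y')$. Let $\mathcal F$ be the event that $|g_j(y)-g_j(\tilde y)|>t_j^{1/4}$ for some $j$, and define $\mathcal F'$ likewise from $y',\tilde y'$.

Suppose first that $\Pr(\mathcal F)$ and $\Pr(\mathcal F')$ are at most $\eps_1/16$. On $\mathcal E$, take the first $j$ in its definition, and let $\chi(x)$ indicate that $g_j(x)$ is closer to $g_j(y)$ than to $g_j(y')$. Outside $\mathcal E$ put $\chi=0$. Then
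\[
E\{\chi(\tilde y)-\chi(\tilde y')\}\ge\Pr(\mathcal E)-2\Pr(\mathcal F\cup\mathcal F')\ge\eps_1/4 .
\]
The random function $\chi$ is independent of $(\tilde y,\tilde y')$, so it separates $N(0,\Omega_{1/2})$ from $N(0,\Omega_{1/4})$. Smooth it as in Step 1 and apply Step 4 on $[1/4,1/2]$.

Suppose instead that $\Pr(\mathcal F)>\eps_1/16$; the case of $\mathcal F'$ is the same. We use the rotation argument of Maurey and Pisier (Pisier, 1986). For $0\le\vartheta\le\pi/2$ put $y_\vartheta=y\cos\vartheta+\tilde y\sin\vartheta$ and $b_{j\vartheta}=\nabla g_j(y_\vartheta)$. Call $b$ \emph{bad} if $|b|_{\Omega_1}\le2|b|_{\Omega_0}$. As $\dot y_\vartheta$ is independent of $b_{j\vartheta}$, (\ref{scales}) gives
\[
E\big[\,|b_{j\vartheta}^\top\dot y_\vartheta|\,1\{b_{j\vartheta}\text{ is bad}\}\big]\le2t_j^{1/2}.
\]
On $\mathcal F$, take the first $j$ in its definition and draw $\vartheta$ with density proportional to $|b_{j\vartheta}^\top\dot y_\vartheta|$. The normalizing constant exceeds $t_j^{1/4}$. So the probability that $\mathcal F$ occurs and the chosen $b=b_{j\vartheta}$ is bad is at most $\pi\sum_jt_j^{1/4}\le\eps_1/32$. If $b$ is not bad, then $A=bb^\top$ satisfies (\ref{goal}) with $\gamma=3/5$.

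\emph{Step 6: the polynomial.} Given (\ref{goal}), choose the sign of $A$ so that $\tr(A\Delta)>0$. Let $z$ be the average of one draw from each $R_i$, so that $z\sim N(\bar m,\Gamma/4)$ with $\bar m=(m_0+m_1)/2$. For $h(x)=(x-z)^\top A(x-z)$,
\begin{align*}
R_1h-R_0h&=\tr(A\Delta)+2v^\top A(\bar m-z),\\
\sd_{R_0}(h)&\le\sqrt2\|A\|_\Gamma+|Av|_\Gamma+2|A(\bar m-z)|_\Gamma .
\end{align*}
The last term in the first line is $N(0,|Av|_\Gamma^2)$, and the last term in the second has mean square $\|A\|_\Gamma^2$. With probability at least $0.15-1/16$, the former is at least $|Av|_\Gamma$ and the latter is at most $4\|A\|_\Gamma$. Then $R_1h-R_0h>(\gamma/6)\sd_{R_0}(h)$. If the means are zero, take $z=0$ instead.

Finally, divide this $h$, or the one from Step 3, by $|h(X)-h(X')|$ for new draws $X,X'$ from $R_0$. By the fourth moment bound and the Paley--Zygmund and Chebyshev inequalities, the divisor lies between $\sd_{R_0}(h)$ and $C\sd_{R_0}(h)$ with probability at least $c$. \hfill$\square$

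\medskip
We next record some facts about the models. For $\ell\in\mathcal P$ with $Pe^\ell<\infty$, let $P_\ell$ be the normal law with density $\lambda=e^\ell/Pe^\ell$ relative to $P$. Put
\[
J(\ell)=Q\ell-\log Pe^\ell=\KL(Q\|P)-\KL(Q\|P_\ell),\qquad H(\ell)=P_\ell\ell-\log Pe^\ell=\KL(P_\ell\|P).
\]
The function $J$ is concave, and $H(s\ell)$ is nondecreasing in $s\in[0,1]$. Since $P_\ell(\log\lambda)_+\le H(\ell)+1$,
\begin{equation}\label{tail}
P_\ell(\lambda>e^t)\le\{H(\ell)+1\}/t,\qquad t>0.
\end{equation}

Under a normal law $R$, write $h-Rh=\sum_i\{a_i(\zeta_i^2-1)+b_i\zeta_i\}$ with independent standard normal $\zeta_i$. Its cumulant generating function at $\eta$ is at most $\eta^2\sum_i(a_i^2+b_i^2/2)/(1-2|\eta a_i|)$ when the denominators are positive. Therefore
\begin{equation}\label{mgf}
\log Re^{\eta(h-Rh)}\le\eta^2\qquad\text{if }\sd_R(h)\le1,\ |\eta|\le1/4 .
\end{equation}
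For $R=P_\ell$ and such $h,\eta$, this gives
\begin{equation}\label{gain}
J(\ell+\eta h)\ge J(\ell)+\eta(Qh-P_\ell h)-\eta^2 .
\end{equation}

Take coordinates in which $P=N(0,I)$, and let $P_\ell=N(m,\Omega')$, where $\Omega'$ has eigenvalues $\omega_i$. With $\varphi(\omega)=\omega-1-\log\omega$,
\begin{equation}\label{KL}
2H(\ell)=|m|^2+\sum_i\varphi(\omega_i),\qquad
\frac{(\omega-1)^2}{2\max(1,\omega)}\le\varphi(\omega)\le\frac{(\omega-1)^2}{\omega}.
\end{equation}
Also $\omega\le2\varphi(\omega)+2$. So $\Var_{P_\ell}(\ell)=\frac12\|\Omega'-I\|_F^2+m^\top\Omega'm\le2H(\ell)\{4H(\ell)+2\}$, and
\begin{equation}\label{sd}
\sd_{P_\ell}(\ell)\le7L\qquad\text{if }H(\ell)\le2L,\ L\ge1 .
\end{equation}

The next lemma combines truncated importance sampling (Chatterjee and Diaconis, 2018) with hypercontractive averaging over a random subspace, in the spirit of Klartag and Regev (2011).

\begin{lemma}\label{sample}
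Given $\ell$ and $3N$ draws from $P$, one can produce a vector whose law is within $C\{H(\ell)+1\}^{1/2}N^{-1/8}$ of $P_\ell$ in total variation.
\end{lemma}

\noindent\emph{Proof.} Let $z$ be the average of $N$ draws, and let $\bX$ consist of $N$ further centred draws. Each $x_u=z+\sqrt{1-1/N}\,\bX u$ with $|u|=1$ has law $P$. Draw $u$ with density proportional to $e^{\ell(x_u)}$ on the sphere, and return $x_u$.

Put $\bar\lambda=\int\lambda(x_u)\,du$. Relative to the product measure, $(z,\bX,u)$ has density $\lambda(x_u)/\bar\lambda$. Under the density $\lambda(x_u)$, the output would have law $P_\ell$. The $L^1$ distance between these two densities is $E|\bar\lambda-1|$.

Let $t=N^{1/4}$ and $\lambda'=\lambda1\{\lambda\le e^t\}$, with average $\bar\lambda'$. By (\ref{tail}), $E(\bar\lambda-\bar\lambda')\le\{H(\ell)+1\}/t$. The vectors $x_u,x_{u'}$ are $\rho$-correlated with $|\rho|\le|u^\top u'|+1/N$, and $\sqrt N\,u^\top u'$ is sub-Gaussian with an absolute constant. So
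\[
E(\bar\lambda')^2\le E\|\lambda'\|_{1+|\rho|}^2\le Ee^{2t|\rho|}\le1+Ct/\sqrt N .
\]
Thus $E(\bar\lambda'-1)^2\le C\{H(\ell)+1\}N^{-1/4}$, and the lemma follows. \hfill$\square$

\begin{lemma}\label{stop}
Let $L\ge C\eps^{-30}$ be an integer, and suppose $H(\ell)\le2L$ and $J(\ell)\ge L$. Let $U$ be the span of the gradients of $\ell$ at $20L+4$ draws from $P$ and one draw from $Q$. Let $\mathcal L(\ell)$ be the span of $\ell$ and all polynomials of degree at most two in the variables $b^\top x$, $b\in U$. With probability at least $1-4\eps$, some $h\in\mathcal L(\ell)$ has
\[
P(h>0)\le\eps,\qquad Q(h>0)\ge1-\eps .
\]
If the means are zero and $\ell$ is even, $h$ can be taken even.
\end{lemma}

\noindent\emph{Proof.} The construction commutes with affine maps, so assume $P=N(0,I)$. Let $P_U,Q_U$ be the marginal laws on $U$. It suffices to have
\begin{equation}\label{far}
\KL(Q_U\|P_U)\ge2\eps^{-4}.
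\end{equation}
Indeed, the Hellinger affinity $\mathcal A$ of $N(m,\omega)$ and $N(0,1)$ satisfies
\[
\mathcal A^{-4}=\frac{(1+\omega)^2}{4\omega}e^{m^2/(1+\omega)}\ge1+\frac{\varphi(\omega)+m^2}4 .
\]
Taking products, the affinity of $Q_U$ and $P_U$ is at most $\{1+\KL(Q_U\|P_U)/2\}^{-1/4}$. It bounds the sum of the two errors of the test $\log(dQ_U/dP_U)>0$, and this log-likelihood ratio lies in $\mathcal L(\ell)$.

Let $A=\nabla^2\ell/2$, with eigenvalues $a_i=(\omega_i-1)/(2\omega_i)$. We use (\ref{KL}). At most $10L$ of the $\omega_i$ are below $1/3$, because $\varphi(1/3)>2/5$. The others have $a_i^2\le\frac92\varphi(\omega_i)$. So $A$ is within $\sqrt{18L}$ in Frobenius norm of a matrix of rank at most $10L$.

Theorem 10.5 of Halko et al.\ (2011) has the following special case. If $l\ge2$ and $\Pi$ projects onto the span of the images under $A$ of $2l+1$ independent standard normal vectors, then
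\[
E\|(I-\Pi)A\|_F\le\sqrt2\min_{\operatorname{rank}A'\le l}\|A-A'\|_F .
\]
(If $2l+1>d$, the left side is zero.) Orthonormal contrasts of the first $20L+2$ gradients give such a span inside $U$, with $l=10L$. Hence $B=A-\Pi A\Pi$ has $E\|B\|_F\le12\sqrt L$.

Call the remaining draws $z,Y_0\sim P$ and $Y_1\sim Q$; in the even case replace $z$ by $0$. Put $g(x)=(x-z)^\top B(x-z)$. Taylor expansion at $z$ shows that $\ell-g$ depends only on the projection of $x$ onto $U$. Thus $g\in\mathcal L(\ell)$ and $\nabla g(Y_i)\in U$.

Let $\sigma_0=\sd_P(g)$ and $\sigma_1=\sd_Q(g)$. As $\sigma_0^2=2\|B\|_F^2+4|Bz|^2$, we have $\sigma_0\le30\sqrt L/\eps$ with probability at least $1-\eps$. Fix such a $g$, and put $K=12\eps^{-7}$. There are three cases.

(i) Suppose $Qg-Pg\le K^2\sigma_0$. For $s=\eps/(120\sqrt L)$, (\ref{mgf}) gives $J(-sg)\ge-K^2$. The variational formula for the divergence and the concavity of $J$ give
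\[
\KL(Q_U\|P_U)\ge J\Big(\frac{s(\ell-g)}{1+s}\Big)\ge\frac{sL-K^2}{1+s}.
\]
This implies (\ref{far}) by the choice of $L$.

(ii) Suppose $Qg-Pg>K^2\sigma_0$ and $\sigma_1\le3K\sigma_0$. By Chebyshev's inequality, $h=g-(Pg+Qg)/2$ has both errors at most $36/K^2\le\eps$.

(iii) Suppose $\sigma_1>3K\sigma_0$. Put $M_j=EY_jY_j^\top$ and $v_{ij}=E|\nabla g(Y_i)|^2_{M_j}$. The Poincar\'e inequality and $\nabla g(x)=2B(x-z)$ give
\[
\sigma_1^2\le v_{11},\qquad v_{10}\le2v_{01}+2v_{00},\qquad v_{00}\le2\sigma_0^2 .
\]
If $v_{i1}\le Kv_{i0}$ for both $i$, these would give $\sigma_1^2\le8K^2\sigma_0^2$. So $v_{i1}>Kv_{i0}$ for some $i$. Let $b=\nabla g(Y_i)$.

Every normal vector $\xi$, centred or not, satisfies $Ee^{-s|\xi|^2}\le(1+2sE|\xi|^2)^{-1/2}$ for $s>0$. Hence $|b|^2_{M_1}>\eps^2v_{i1}$ with probability at least $1-\sqrt e\,\eps$. Also $|b|^2\le v_{i0}/\eps$ with probability at least $1-\eps$. On both events, the variational formula with the function $(b^\top x)^2/(4|b|^2)$ gives $\KL(Q_U\|P_U)\ge\eps^3K/4-1$, which implies (\ref{far}). \hfill$\square$

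\medskip
\noindent\emph{Completion of the proof of Theorem \ref{t2}.} Call $h$ \emph{good} if $P(h>0)\le P\phi+\eps$ and $Q(h>0)\ge Q\phi-2\eps$. We construct a family of polynomials that probably contains a good one, and then select from it. Here ``polynomial size'' means at most $\eps^{-C}$.

Take an integer $L\ge\max(2,1/\kappa)$ of polynomial size as in Lemma \ref{stop}, and put $\eta=1/(20L)$ and $T=400L^3$. Take $N$ of polynomial size with $(1-\eps)^N+(1-\kappa)^N\le\eps/T$. Write $\ell^\circ=\ell$ if $\ell$ is not constant, and $\ell^\circ(x)=|x|^2$ otherwise.

Grow a tree of polynomials of depth $T$ from the root $\ell=0$. All nodes of the same depth share one new batch of draws. At a node $\ell$, do the following.
\begin{itemize}
\item Use $N$ draws $X_i$ from $P$ to form the tests $\psi_i=1\{\ell^\circ>\ell^\circ(X_i)\}$.
\item For each $i$, run Lemma \ref{weak} independently $N$ times with $f=(1+\phi-\psi_i)/2$, $R_0=P_\ell$ and $R_1=Q$. Each output $h$ gives a child $\ell+\eta h$.
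\item Add the child $\ell+\eta h$ with $h=-\ell/(7L)$.
\end{itemize}
The draws from $P_\ell$ are simulated by the recipe of Lemma \ref{sample}, which makes sense for every $\ell$. A batch of polynomial size makes their joint total variation error at most $\eps/T$ whenever $H(\ell)\le2L$. With one more shared batch, attach to each node the span of $\mathcal L(\ell)$ and $\ell^\circ$.

We claim that some attached space contains a good polynomial with probability at least $1-6\eps$. If $P\phi>1-\eps$, the constant $1$ is good, so assume otherwise. We follow one branch, chosen with knowledge of $P$ and $Q$, along which $H\le L+2$. Its node at each depth is independent of the batch used there. Stop if $J(\ell)\ge L$. If $J(\ell)<L$, there are two possibilities.

First let $H(\ell)>L+1$, and take $h=-\ell/(7L)$. Then $\sd_{P_\ell}(h)\le1$ by (\ref{sd}), and
\[
Qh-P_\ell h=\{H(\ell)-J(\ell)\}/(7L)\ge2\eta .
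\]
By (\ref{gain}), moving to this child raises $J$ by at least $\eta^2$. It does not raise $H$.

Next let $H(\ell)\le L+1$. The sizes $P\psi_i$ are independent and uniform on $(0,1)$. Except with probability $(1-\eps)^N$, one of the tests, say $\psi$, has $P\phi\le P\psi\le P\phi+\eps$. The Neyman--Pearson lemma gives $P_\ell\psi\ge P_\ell\phi$. If $Q\psi\ge Q\phi-2\eps$, we have a good polynomial and stop. Otherwise $f=(1+\phi-\psi)/2$ satisfies
\[
Qf-P_\ell f=\tfrac12(Q\phi-Q\psi)+\tfrac12(P_\ell\psi-P_\ell\phi)>\eps .
\]
Except with probability $(1-\kappa)^N+\eps/T$, some run of Lemma \ref{weak} succeeds. Move to its child $\ell'=\ell+\eta h$. Since $\kappa\ge2\eta$, (\ref{gain}) again raises $J$ by at least $\eta^2$. By (\ref{mgf}), the chi-square divergence of $P_{\ell'}$ from $P_\ell$ is at most $e^{4\eta^2}-1\le5\eta^2$. So by (\ref{sd}) and the Cauchy--Schwarz inequality,
\[
H(\ell')-H(\ell)=\KL(P_{\ell'}\|P_\ell)+P_{\ell'}\ell-P_\ell\ell\le5\eta^2+7\sqrt5\,\eta L\le1 .
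\]

Since $J(0)=0$ and $T\eta^2=L$, with probability at least $1-2\eps$ the branch reaches either a good polynomial or a node with $J\ge L$ and $H\le2L$. In the latter case Lemma \ref{stop} applies. This proves the claim.

There are at most $(N^2+2)^T$ attached spaces, each of dimension at most $CL^2$. For $h$ in one such space, the sets $\{h>0\}$ have VC dimension at most $CL^2$. By the Vapnik--Chervonenkis inequality and a union bound, a final batch of polynomial size estimates all the numbers $P(h>0)$, $Q(h>0)$ and $P\phi$ to within $\eps$, with probability at least $1-\eps$.

Among the $h$ whose estimated size exceeds that of $\phi$ by at most $3\eps$, return one with the largest estimated power. Every good polynomial is eligible, so the output has
\[
P(h>0)\le P\phi+5\eps,\qquad Q(h>0)\ge Q\phi-4\eps .
\]
Replacing $\eps$ by $\eps/7$ gives the theorem. When the means are zero, all nodes are even, and we keep only the even members of the attached spaces. \hfill$\square$

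\subsection*{Proof of Theorem \ref{t3}}

Given $(S,\bX)$, the vector $Z$ has law $P=N(0,\Omega)$ under $H_0$ and law $Q=N(a,\Omega+V)$ when $\theta\sim w$. The vectors (\ref{X}) are draws from $P$, and adding simulated draws from $w$ to half of them gives draws from $Q$. Apply Theorem \ref{t2} to $\phi(\cdot,S)$ with $\eps=Cr^{-c}$; for bounded $r$ there is nothing to prove. The procedure uses only integrals, countable searches and choices among finitely many sign patterns, so it can be taken measurable in $S$. Its output depends only on the residuals and the randomization. Averaging over these gives both inequalities with error $2\eps$. \hfill$\square$

\subsection*{Proof of Theorem \ref{t4}}

Assume $\eps<1/2$, condition on $S$, and put $P=N(0,\Omega)$. By (\ref{KL}), each $Q=N(a,\Omega+V)$ in the theorem has $\KL(Q\|P)\le K$. The constants $K',\pi_0,T,\gamma$ below depend only on $K$ and $\eps$.

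Suppose that $f:\R^d\to[-1,1]$ has $Qf>\eps$ for one such $Q$. If $J(\ell)\ge0$, then $\KL(Q\|P_\ell)\le K$. In coordinates where $Q$ is standard, (\ref{KL}) then shows that $P$ and $P_\ell$ have bounded means, and covariance matrices that are at bounded Frobenius distance from $I$ and have bounded inverses. Hence $H(\ell)\le K'$.

Run Lemma \ref{weak} for $(1+f)/2$ and $\eps/4$, but give it draws from $P$ in place of both laws. An event of probability at least $\kappa$ under a law whose divergence from a second law is at most $B$ has probability at least $e^{-(B+1)/\kappa}$ under the second. So whenever $J(\ell)\ge0$ and $P_\ell f<\eps/2$, the output $h$ satisfies
\[
\sd_{P_\ell}(h)\le1,\qquad Qh-P_\ell h\ge\kappa
\]
with probability at least some $\pi_0>0$. We may assume $\kappa\le1/2$, and then (\ref{gain}) gives $J(\ell+\kappa h/2)\ge J(\ell)+\kappa^2/4$.

Take independent outputs $h_1,\ldots,h_T$ with $T>4K/\kappa^2$. Since $J\le K$, with probability at least $\pi_0^T$ one of the partial sums $\ell=\frac\kappa2\sum_{i\le j}h_i$, $0\le j\le T$, has $H(\ell)\le K'$ and $P_\ell f\ge\eps/2$. With $t=4(K'+1)/\eps$, (\ref{tail}) gives
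\[
\int_0^{e^t}P(f1\{\lambda>s\})\,ds=P\{f\min(\lambda,e^t)\}\ge\eps/4 .
\]
Hence some threshold test $\chi=1\{\ell>s'\}$ has $P(f\chi)\ge2\gamma$, where $\gamma=\eps e^{-t}/8$. Repeat the construction for $f$ and for $-f$. A bounded number of repetitions makes the failure probability as small as we wish, without changing $\gamma$.

Now start from $\psi=0$, and apply this construction to $f=\phi-\psi$. With new draws, estimate $P(f\chi)$ to within less than $\gamma/2$ for all threshold tests of all listed polynomials. If every estimate has modulus below $3\gamma/2$, stop. Then $|Q(\phi-\psi)|\le\eps$ for all $Q$, unless the construction or the estimation failed.

Otherwise we have found $\chi$ and a sign with $\pm P(f\chi)\ge\gamma$. Replace $\psi$ by $\psi\pm\gamma\chi$, truncated to $[0,1]$, and repeat. This lowers $P(\phi-\psi)^2$ by at least $\gamma^2$, so we may stop after $\gamma^{-2}$ updates. With a number of draws depending only on $K$ and $\eps$, the total failure probability is at most $\eps$. Averaging over the residuals proves the theorem with $2\eps$ in place of $\eps$. \hfill$\square$

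\subsection*{Proof of Theorem \ref{t5}}

Since $q=1$ and the covariance matrix is common, it equals $\Omega$. There are $m=\sum_i(n_i-1)$ residual vectors with law $N(0,\Omega)$. In parts (1) and (2), $\Omega=\Omega^*+\eta I$ with $\Omega^*$ singular. We reveal the $N(0,\Omega^*)$ parts of the residuals, and regard their remaining noise as randomization. In parts (2) and (3) we use the inequality of Carbery and Wright (2001): for normal $P$ and nonconstant $h\in\mathcal P$,
\begin{equation}\label{CW}
P\{|h|\le t\sd_P(h)\}\le C\sqrt t .
\end{equation}

(1) Identify $\R^p$ with the $(3m+3)\times3$ matrices. Under $\Omega^*$, let the columns be independent $N(0,I-vv^\top)$, where $v$ is an unknown unit vector. Let $w=N(0,\tau I)$.

Place $Z$ and the $m$ residuals side by side to form a square matrix. The law of its absolute determinant does not depend on $v$. At $\eta=0$, the determinant is zero under $H_0$ and almost surely nonzero under the alternative. So for each $\tau>0$ and all small enough $\eta$, it gives an accurate test.

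Now let $v$ be uniform. Given the revealed residuals, $v$ is uniform on the unit sphere of a known three-dimensional space. After a rotation, $Z=Z^*+\sqrt s\,\xi$, where $\xi$ is standard normal and $s=\eta$ or $s=\eta+\tau$. The upper $3m\times3$ block of $Z^*$ is standard normal. Its lower block is $(I_3-vv^\top)\xi'$, with $v$ uniform on the sphere of $\R^3$ and $\xi'$ standard normal.

Suppose that $h\in\mathcal P$ vanishes at $Z^*$ with positive probability. By analyticity, it vanishes whenever the lower block is singular. For every $B$ near $\operatorname{diag}(1,2,3)$, the line $B-tI_3$ contains three singular matrices. Since $h$ has degree at most two, it vanishes on that line, whatever the upper block. So $h$ vanishes on an open set, and $h=0$. Compactness of the unit sphere of $\mathcal P$ now gives
\[
\sup_{h\in\mathcal P}\big|\Pr\{h(Z^*+\sqrt s\,\xi)>0\}-\Pr\{h(Z^*)>0\}\big|\to0\qquad(s\to0).
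\]
Choose $\tau$, and then $\eta$, small. For every random integration test, power minus size has average at most $\eps$ over $v$, and so is at most $\eps$ for some $v$.

(2) Let $p=2s$ with $s\to\infty$, $\eta=s^{-1/2}$, $\tau=s^{-5/8}$, and
\[
\Omega^*=\begin{pmatrix}I&O^\top\\O&I\end{pmatrix},\qquad
V=\begin{pmatrix}\tau I&0\\0&0\end{pmatrix},\qquad
W_0=\begin{pmatrix}I&0\\0&-I\end{pmatrix},
\]
where $O$ is an unknown orthogonal matrix. Take $w=N(0,V)$. Then $\tr(W_0\Omega)=0$, $\tr(W_0V)=s^{3/8}$, $\|W_0\|^2_\Omega\le6s^{1/2}$ and $V\preceq s^{-1/8}\Omega$. By Chebyshev's inequality, the test $Z^\top W_0Z>s^{3/8}/2$ is accurate for large $s$.

Let $O$ be Haar distributed, and let $W\succeq0$, $W\ne0$, depend on the residuals. Write $W_{12}$ for its upper right block. Given the revealed residuals, $O$ is known on an $m$-dimensional space and is Haar distributed on its complement. So the conditional mean of $|\tr(W_{12}O)|$ is at most $(\sqrt m+1)\|W\|_F$. Moreover,
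\[
\tr(WV)\le\tau\tr W\le\tau\{\tr(W\Omega)+2|\tr(W_{12}O)|\},
\]
while $\tr(W\Omega)\le\sqrt{2s}\,\|W\|_\Omega$ and $\|W\|_F\le\|W\|_\Omega/\eta$. Therefore
\[
E\{\tr(WV)/\|W\|_\Omega\}\le C(\sqrt m+1)s^{-1/8}.
\]
Given $W$ and $O$, adding $\theta\sim w$ to a null vector $Z$ changes $Z^\top WZ$ by at most $\tr(WV)+2s^{-1/16}\|W\|_\Omega$ in $L^1$. By (\ref{CW}), the probability that the decision changes tends to zero, uniformly over all such tests. Each of them is thus powerless at some $O$.

(3) Let $\Omega=I$, and let $w$ be uniform on the $p$ coordinate vectors multiplied by $2\sqrt{\log p}$. The test $\max_jZ_j>\sqrt{3\log p}$ is accurate for large $p$. For $h(x)=x^\top Ax+b^\top x+c_0$ and $Z\sim P=N(0,I)$,
\[
h(Z+\theta)-h(Z)=2\theta^\top AZ+\theta^\top A\theta+b^\top\theta
\]
has $L^2$ norm at most $Cp^{-1/2}(\log p)\sd_P(h)$. By (\ref{CW}), every random integration test is powerless for large $p$. \hfill$\square$

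\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.

Bennett, B. M. (1951). Note on a solution of the generalized Behrens--Fisher problem. \emph{Ann. Inst. Statist. Math.} 2, 87--90.

Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. \emph{J. R. Stat. Soc. B} 76, 349--372.

Cao, M., Zhang, H., Xu, K. and He, D. (2024). Linear hypothesis testing in high-dimensional heteroscedastics via random integration. arXiv:2409.12066.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 1099--1135.

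Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2021). Agnostic proper learning of halfspaces under Gaussian marginals. arXiv:2102.05629.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.} 53, 217--288.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Jiang, Y., Wang, X., Wen, C., Jiang, Y. and Zhang, H. (2024). Nonparametric two-sample tests of high dimensional mean vectors via random integration. \emph{J. Amer. Statist. Assoc.} 119, 701--714.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. \emph{Proc. 43rd ACM Symposium on Theory of Computing}.

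Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

Li, H., Aue, A. and Paul, D. (2020). High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. \emph{Bernoulli} 26, 2541--2571.

Marcussen, C., Putterman, A. and Vadhan, S. (2025). Characterizing the distinguishability of product distributions through multicalibration. \emph{Proc. 40th Computational Complexity Conference}.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

Scheff\'e, H. (1943). On solutions of the Behrens--Fisher problem, based on the $t$-distribution. \emph{Ann. Math. Statist.} 14, 35--44.

Srivastava, M. S. and Du, M. (2008). A test for the mean vector with fewer observations than the dimension. \emph{J. Multivariate Anal.} 99, 386--402.

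Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{Proc. 24th IEEE Conference on Computational Complexity}.

Wang, P. (2027). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

Zhang, J.-T., Zhou, B. and Guo, J. (2022). Linear hypothesis testing in high-dimensional heteroscedastic one-way MANOVA: a normal reference $L^2$-norm based test. \emph{J. Multivariate Anal.} 187, 104816.

\endgroup
\end{document}
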